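# Greedy Regression Trees Differentiate at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wycoff (2025) showed that differences between sibling node means of a regression tree estimate the gradient of the regression function. That theorem covers trees that ignore the responses when splitting, gives a subpolynomial rate, and leaves greedy trees open. We prove the same error bound for CART, with one sample used for both splits and means, and with the ambient dimension replaced by the number $s$ of relevant variables. For a Lipschitz gradient this yields the minimax rate $N^{-1/(s+4)}$, with no logarithmic factor, even under finite-variance noise. The result needs a nondegeneracy condition, which holds generically and cannot be dropped. Pooling a bounded number of depths attains the minimax rate for derivatives of every order. Where partial derivatives may vanish, a clipped estimator remains consistent in integrated norms.

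## 1 Introduction

Most regression trees in everyday use are grown by CART (Breiman et al., 1984), which picks each split to reduce the squared error as much as possible. The fitted function is piecewise constant, yet the tree records a good deal about slopes. Wycoff (2025) noticed that the difference between two sibling means, divided by half the width of their parent, acts as a finite difference. Collecting these along a path gives the Tree-Based Gradient Estimator (TBGE).

Theorem 4.1 of that paper bounds the error in each partial derivative, for a tree of depth $S$ fit to $N$ observations in dimension $P$, by

$$O_P\Big(2^{\frac{P+2}{2P}S}N^{-1/2}+P\,2^{-S/P}\Big).\tag{1}$$

The tree there cycles through the variables and cuts at medians, and $S=o(\log N)$. Balancing the two terms already suggests that a larger depth would give a polynomial rate. The real obstacle is the splitting rule, and the rate for supervised splits is posed there as an open problem. CART may produce long thin nodes, cut near an edge, or stop splitting a variable altogether. It also selects its splits for having large differences of means, which are the very quantities the TBGE reports.

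This article makes four contributions.

1. We prove (1) for CART, with $P$ replaced by $s$ and with depths proportional to $\log N$. The resulting rate is minimax optimal, and irrelevant variables receive the estimate zero exactly.
2. We combine depths to obtain optimal rates for smoother functions and higher derivatives. This answers two further questions of Wycoff (2025).
3. We show that our added condition on the function holds generically, and that the bound can fail without it.
4. We prove consistency of active subspace estimates from CART without requiring any derivative to be nonzero.

Section 2 reviews related work and Section 3 defines the estimators. Section 4 states the results, Section 5 gives counterexamples, and Section 6 concludes. Formal assumptions and all proofs are in the Appendix.

## 2 Background

### 2.1 Derivatives and Higher-Order Smoothness in Trees

The optimal rates for estimating derivatives are due to Stone (1980), who attains them with local polynomials. Pfister and Bühlmann (2024) combine local polynomials with forest weights. Baptista et al. (2024) take finite differences of a Mondrian forest and obtain rates for the active subspace matrix, using partitions that ignore the responses. For estimating the function itself, Cai et al. (2023) extrapolate across scales of a random tree, and Zhang et al. (2024) fit polynomials in the leaves of trees with enforced balance.

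### 2.2 Convergence of CART

Scornet et al. (2015) prove consistency in additive models. Chi et al. (2022) and Mazumder and Wang (2023) obtain $L^2$ rates under the sufficient impurity decrease (SID) condition. Cattaneo et al. (2022) show that pointwise convergence can fail, and Tan et al. (2024) study the failure of CART on pure interactions.

Two recent papers are closest to our analysis. Xu et al. (2026) obtain pointwise minimax rates, up to logarithms, for CART with impurity-based stopping, including in sparse models. They assume sub-Gaussian responses, SID and further structural conditions. Bettinger et al. (2026) show that bounded aspect ratios are the key to optimal rates, and enforce them by restricting the splits. Both papers estimate function values at smoothness at most one. We know of no earlier rate for gradients read from CART's node means.

### 2.3 Ideas We Build On

Comparing the fitted tree with an infinite-data tree goes back to Scornet et al. (2015). The principle that a good split cannot be very lopsided appears in Klusowski (2019) and Xu et al. (2026). The latter also control the impurity decrease on the square-root scale, as we do. Our genericity argument follows the idea of prevalence (Hunt et al., 1992), and our pooled estimator is a binned local polynomial.

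## 3 Integro-Differentiation of Greedy Trees

We observe $N$ independent copies of $(X,Y)$, with $X\in[0,1]^P$ and $Y=f(Z)+\epsilon$. Here $Z$ consists of $s$ coordinates of $X$. We label them $1,\dots,s$, but the algorithm is not told which they are. The case $s=P$ is allowed. A query point $x$ has relevant coordinates $z$, and $\nabla f(x)\in\mathbb R^P$ is padded with zeros.

A node $A$ holds $N_A$ observations and has width $w_p(A)$ along variable $p$. A split of $A$ has child counts $N_l,N_r$ and child means $\hat\mu_l,\hat\mu_r$. Its *gain* is

$$\hat g=\frac{\sqrt{N_lN_r}}{N_A}\,|\hat\mu_r-\hat\mu_l|,$$

the square root of the decrease in variance. A split is *admissible* if $N_l,N_r\ge m$, where $m\geq1$ is the minimum leaf size. CART splits every node of depth less than $S$ that has an admissible split, and uses one with the largest gain. Ties, including the position of the threshold between adjacent observations, may be broken arbitrarily.

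### 3.1 Differentiation

If $A$ is split along $p$, put

$$\gamma_A=\frac{2(\hat\mu_r-\hat\mu_l)}{w_p(A)}.$$

The $p$th entry of Wycoff's TBGE $\tilde\nabla f(x)$ is $\gamma_A$ for the deepest node on the path to $x$ that is split along $p$. It is zero if there is no such node.

We also define a *pooled estimator* of degree $\ell\ge1$.

1. Let $J$ be the set of variables split on the path to $x$.
2. Let $A^*$ be the deepest node on this path such that $w_p(B)\le w_p(A^*)/(4|J|\ell^2)$ for all $p\in J$ and all leaves $B\subset A^*$.
3. Let $\hat\Phi$ minimize $\sum_B(\hat\mu_B-\bar\Phi_B)^2$ over polynomials $\Phi$ of degree at most $\ell$ in the variables $J$. The sum is over these leaves, and $\bar\Phi_B$ is the average of $\Phi$ over the training inputs in $B$.

We estimate $\partial^\nu f(x)$ by $\partial^\nu\hat\Phi(x)$, or by zero if $A^*$ does not exist. Differences of leaf means are linear combinations of the $\gamma_A$ in the subtree. So for $\nu\ne0$ this estimator combines finite differences from several depths.

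### 3.2 Integration

A quantity $\int F(\nabla f)\,d\zeta$ is estimated by substituting a gradient estimate that is constant on leaves, which turns the integral into a finite sum. The choice $F(a)=aa^\top$ gives the active subspace matrix.

One difficulty is that an entry recorded near the root survives if its variable is never split again. Declining to split a wide side is itself evidence that the slope along it is small. Accordingly, let $A$ be the parent of the leaf containing $x$, and let $\hat g_A$ be the gain of its split. The *clipped TBGE* $\check\nabla f(x)$ projects the $p$th entry of $\tilde\nabla f(x)$ onto $[-b_p,b_p]$, where

$$b_p=8\hat g_A/w_p(A).$$

## 4 Asymptotic Analysis

Write $h=2^{-S/s}$ and $n=N2^{-S}$ for the nominal width and size of a leaf. The three assumptions of the Appendix can be summarized as follows.

- **Assumption 0** concerns $S$ and $m$. Suppose $\log P=N^{o(1)}$, $S\to\infty$, and $S\le c\log_2N$ for some $c<s/(s+2)$. Then it holds with $m=\lceil\sqrt n/h\rceil$. If the noise has enough moments, it also holds with $m=1$.
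- **Assumption 1** asks that $Z$ have a positive Lipschitz density and that each irrelevant variable be independent of $Z$. The noise has $q\ge2$ moments, and $f$ is $\beta$-Hölder with $\beta>1$.
- **Assumption 2** asks that the $s$ partial derivatives at $z$ be nonzero and that CART with infinite data shrink its nodes to $z$. No rate of shrinkage and no node shape is assumed.

**Theorem 4.1.** *Under Assumptions 0, 1 and 2, the TBGE of the CART tree satisfies*

$$\|\tilde\nabla f(x)-\nabla f(x)\|_2=O_P\Big(2^{\frac{s+2}{2s}S}N^{-1/2}+2^{-\alpha S/s}\Big),\qquad\alpha=\min(\beta-1,1).$$

*With probability tending to one, all $P-s$ irrelevant entries are exactly zero.*

The smoothness assumed for (1) corresponds to $\beta=2$, for which $\alpha=1$. The central step, Proposition A.5, shows that CART's nodes at depth $k$ have all relevant sides of order $2^{-k/s}$. In Wycoff (2025), side lengths of this kind are an assumption.

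**Corollary 4.2.** *Let Assumptions 1 and 2 hold with $\beta=2$, and let $\log P=N^{o(1)}$. The error is $O_P(N^{-1/(s+4)})$ in each of the following cases.*

*(a) $S=\lfloor\frac s{s+4}\log_2N\rfloor$, and either $m=\lceil N^{3/(s+4)}\rceil$, or $m=1$ and $q>4$.*

*(b) $q>4$, the tree is fully grown with $m=1$, and the path to $x$ is truncated at the first node $A$ with $N_Aw_p(A)^4<1$, where $p$ is its split variable.*

Part (b) requires no knowledge of $s$. Smoother functions allow faster rates.

**Theorem 4.3.** *Under Assumptions 0, 1 and 2, the pooled estimator of degree $\ell=\lceil\beta\rceil-1$ satisfies, for every $|\nu|\le\ell$,*

$$\partial^\nu\hat\Phi(x)-\partial^\nu f(x)=O_P\big(h^{-|\nu|}(n^{-1/2}+h^\beta)\big).$$

*For $S=\lfloor\frac s{2\beta+s}\log_2N\rfloor$, this is $O_P\big(N^{-(\beta-|\nu|)/(2\beta+s)}\big)$.*

These are Stone's rates in dimension $s$. They remain minimax optimal within a class of functions satisfying Assumption 2 (Remark A.6).

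We next ask when that assumption holds. Call a box *blind* if $f$ is not constant on it but every split of it has population gain zero. Here boxes may have sides of length zero.

**Proposition 4.4.** *Under Assumption 1, if there is no blind box, then Assumption 2 holds at every point where the $s$ partial derivatives are nonzero. There is no blind box in any of the following cases.*

*(a) $f$ is additive.*

*(b) $Z$ has independent coordinates, and $f$ is nondecreasing in some variables and nonincreasing in the rest.*

*(c) $f$ satisfies SID: on every box of positive volume, the largest squared population gain is at least a fixed positive multiple of the variance of $f$.*

*(d) $f=f_0+\sum_{p\le s}\sum_{j=1}^{2s+1}a_{pj}z_p^j$, for any given $f_0$ and Lebesgue-almost every $a$.*

Part (d) also gives a procedure that works for every function and every point when $s=P$. Add such a polynomial to the responses, with coefficients drawn from any density. Run CART and subtract the polynomial's gradient from the TBGE. At any given point Assumption 2 then holds for almost every draw, so Theorem 4.1 applies.

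Our last result allows flat regions, and irrelevant variables that depend on the relevant ones. It is a CART counterpart of Theorem 4.2 of Wycoff (2025).

**Theorem 4.5.** *Let Assumption 1 hold with $s=P$, $q=2$, and $f$ merely continuously differentiable. Suppose there is no blind box, $S\to\infty$, $N^{3/4}=o(m)$ and $m=o(n)$. Then, in probability,*

$$\int\|\check\nabla f-\nabla f\|^r\,d\zeta\to0\qquad\text{and}\qquad\int F(\check\nabla f)\,d\zeta\to\int F(\nabla f)\,d\zeta$$

*for every $0<r<\infty$, every continuous $F$, and every finite absolutely continuous measure $\zeta$.*

## 5 Analytical Examples

Assumption 2 has no counterpart for median splits. The following examples show that CART needs a condition of this kind.

**Proposition 5.1.** *Let $X$ be uniform, $m=1$ and $S\to\infty$.*

*(a) Let $f=x_1+x_2+x_3+(x_4-\frac12)(x_5-\frac12)$, with independent Gaussian noise and $S\le\frac59\log_2N$. At each $x$, the last two entries of the TBGE are zero with probability tending to one.*

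*(b) Let $f=x_1^2$, with $P=1$, no noise and $S=o(\log N)$. The TBGE at $0$ is $(\lambda_*+o_P(1))^S$, where $\lambda_*=(1+\sqrt{17})/8>\frac12$.*

*(c) Let $f=(x_1-\frac12)(1+x_2)$, with $P=2$, no noise and $S=o(\log N)$. The TBGE at $(\frac12,x_2)$ tends in probability to $(\frac32,0)$, whereas the gradient is $(1+x_2,0)$.*

In (a), all partial derivatives are nonzero almost everywhere, yet the TBGE is inconsistent, even at the depth of Corollary 4.2. In (b), the nodes shrink, yet the error exceeds the bound of Theorem 4.1. Thus neither half of Assumption 2 can be omitted. Example (c) shows that the TBGE can converge to a wrong value for a variable that is split at every depth.

## 6 Discussion

**Summary:** At nondegenerate points, the node means of an ordinary CART tree estimate derivatives at the optimal rate in the number of relevant variables.

**Limitations:** Our rates are pointwise, and their constants depend on $f$, $s$ and the query point. With only two noise moments we need a growing minimum leaf size. Theorem 4.5 gives no rate. We have run no numerical experiments.

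**Conclusions:** Under Assumption 2, greedy splitting produces the node shapes that median splitting has to impose, and it also discards irrelevant variables. This supports the preference for sparse gradients that Wycoff (2025) conjectured and observed.

**Future Work:** Natural next steps are random feature subsets, limit distributions, and integrated rates across the surfaces where a partial derivative changes sign.

## References

- Baptista, R., O'Reilly, E., Xie, Y. (2024). TrIM: Transformed iterative Mondrian forests for gradient-based dimension reduction and high-dimensional regression. arXiv:2407.09964.
- Bettinger, J., Portier, F., Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.
- Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
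- Breiman, L., Friedman, J., Olshen, R., Stone, C. (1984). *Classification and Regression Trees.* Wadsworth.
- Cai, Y., Ma, Y., Dong, Y., Yang, H. (2023). Extrapolated random tree for regression. *ICML.*
- Cattaneo, M., Klusowski, J., Tian, P. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.
- Chi, C.-M., Vossler, P., Fan, Y., Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.* 50.
- Hunt, B., Sauer, T., Yorke, J. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS* 27.
- Klusowski, J. (2019). Analyzing CART. arXiv:1906.10086.
- Mazumder, R., Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114.
- Pfister, N., Bühlmann, P. (2024). Extrapolation-aware nonparametric statistical inference. arXiv:2402.09758.
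- Scornet, E., Biau, G., Vert, J.-P. (2015). Consistency of random forests. *Ann. Statist.* 43.
- Stone, C. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8.
- Tan, Y. S., Klusowski, J., Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.
- van der Vaart, A., Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Wycoff, N. (2025). Regression trees know calculus. *NeurIPS.* arXiv:2405.13846.
- Xu, Z., Cai, Y., Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.
- Zhang, Y., Ji, W., Bradic, J. (2024). Adaptive split balancing for optimal random forest. arXiv:2402.11228.

## Appendix A: Proofs

We first fix the assumptions. The objects $s,f,z,q,\sigma$ and the density $\pi$ of $Z$ do not depend on $N$. The dimension $P$ and the rest of the law may. Put $L=\log(NP)$.

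**Assumption 0.** $S\to\infty$, $m=o(n)$, and $\sqrt{L/n}+Ln^{1/q}/\sqrt{mn}=o(h)$.

**Assumption 1.**

1. $\pi$ is Lipschitz and positive on $[0,1]^s$. Each $X_j$ with $j>s$ is independent of $Z$.
2. For some $q\ge2$ and every $j\le P$, $\mathbb E[\epsilon\mid Z,X_j]=0$ and $\mathbb E[|\epsilon|^q\mid Z,X_j]\le\sigma^q$. The same conditions given all of $X$ are sufficient.
3. For some $\beta>1$, $f$ has derivatives up to order $\ell=\lceil\beta\rceil-1$, and those of order $\ell$ are $(\beta-\ell)$-Hölder.

In the depth range quoted in Section 4, $nh^2$ grows at least as fast as a power of $N$. The claims made there about Assumption 0 follow by substitution.

The last assumption needs some notation. A *box* is $A=\prod_{p\le s}[l_p,u_p]\subset[0,1]^s$, with sides $w_p=u_p-l_p\ge0$, longest side $w(A)$ and volume $|A|$. Its conditional law is that of $l+(u-l)\odot U$, where $U\in[0,1]^s$ has density proportional to $\pi(l+(u-l)\odot\cdot)$. When $|A|>0$, this is the law of $Z$ given $Z\in A$.

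The split $(p,\lambda)$ separates $U_p\le\lambda$ from $U_p>\lambda$. Let $\theta_l,\theta_r$ be the probabilities of these two events, and $\mu_l,\mu_r$ the corresponding means of $f$. Define

$$g(A,p,\lambda)=\sqrt{\theta_l\theta_r}\,|\mu_r-\mu_l|,\qquad\Gamma(A)=\max_{p\le s,\ \lambda\in[0,1]}g(A,p,\lambda),$$

with $g=0$ at $\lambda\in\{0,1\}$. The function $g$ is jointly continuous in $(l,u,\lambda)$, since at the endpoints $g=O(\sqrt{\lambda(1-\lambda)})$. Hence $\Gamma$ is continuous on the compact set of all boxes. A split along an irrelevant variable has population gain zero, by independence.

A *chain* starts at $A_0=[0,1]^s$, and each $A_{k+1}$ is a closed child of $A_k$ under a split with $0<\lambda<1$. The chain is *$\eta$-greedy* if each split has gain at least $(1-\eta)\Gamma(A_k)$, and *greedy* if this holds with $\eta=0$.

**Assumption 2.**

1. $\partial_pf(z)\ne0$ for all $p\le s$.
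2. In any greedy chain of boxes containing $z$, every box has $\Gamma>0$. If the chain is infinite, then $w(A_k)\to0$.

Distances are in the sup norm of the first $s$ coordinates, and $Q(t)$ is the set of points of $[0,1]^s$ within $t$ of $z$. We write $h_k=2^{-k/s}$ and $\rho_k=h_k/h$. Positive constants $c,C$ may change between lines and do not depend on $N$, $P$ or $S$. Nodes are identified with their closures in population statements. Statements about the sample cover intervals with either kind of endpoint.

### A.1 Population Splits

Let $\omega(A)=\operatorname{osc}_Af+\max_p\operatorname{osc}_A\partial_pf$, where osc means maximum minus minimum. Under Assumption 1, $\omega(A)\le Cw(A)^\alpha$.

**Lemma A.1.** *Let $f\in C^1$. Uniformly over boxes with $|A|>0$, points $a\in A$, and splits with $0<\lambda<1$,*

$$\frac{2(\mu_r-\mu_l)}{w_p}=\partial_pf(a)+O(\omega(A)),\tag{2}$$

$$g(A,p,\lambda)=\tfrac12w_p\sqrt{\lambda(1-\lambda)}\,\big(|\partial_pf(a)|+O(\omega(A))\big),\tag{3}$$

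$$w_p\min(\lambda,1-\lambda)\ge c\,g(A,p,\lambda)^2/w(A).\tag{4}$$

*Proof.* Let $\pi_t(v)$ be the density of the other coordinates given $Z\in A$ and $Z_p=t$, and let $\bar f(t)=\int f(t,v)\pi_t(v)\,dv$. Since $\log\pi$ is Lipschitz, $\pi_t/\pi_{t'}=1+O(|t-t'|)$. Therefore

$$\begin{aligned}\bar f(t)-\bar f(t')&=\int\big(f(t,v)-f(t',v)\big)\pi_t\,dv+\int\big(f(t',v)-f(a)\big)(\pi_t-\pi_{t'})\,dv\\&=(t-t')\big(\partial_pf(a)+O(\omega(A))\big).\end{aligned}$$

Average over $t$ in the right child and $t'$ in the left, noting that $t\ge t'$. The conditional density of $Z_p$ varies by a factor $1+O(w_p)$. So the mean of $t-t'$ is $\frac12w_p(1+O(w_p))$, and $\theta_l\theta_r=\lambda(1-\lambda)(1+O(w_p))$.

The factors $1+O(w_p)$ can be absorbed because $w_p|\partial_pf(a)|\le\omega(A)$ by the mean value theorem. This proves (2) and (3). Finally, (3) gives $g^2\le Cw_p^2\min(\lambda,1-\lambda)$, which implies (4). ∎

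**Lemma A.2.** *Under Assumptions 1 and 2, there are $\eta,c_-,c_+>0$ with the following property. Let $A_0,\dots,A_d$ be a chain with $A_d$ within distance $\eta$ of $z$. Suppose the split of $A_k$ has gain at least $(1-\eta_k)\Gamma(A_k)$, where $\sum_{k<d}\sqrt{\eta_k}\le\eta$. Then*

$$\Gamma(A_d)\ge c_-h_d\qquad\text{and}\qquad c_-h_d\le w_p(A_d)\le c_+h_d\quad\text{for all }p\le s.$$

*Proof.* **Step 1: the best gain is proportional to the longest side.** We claim there are $\kappa>0$ and $\eta\in(0,\frac12]$ such that

$$\Gamma(A)\ge\kappa\,w(A)\tag{5}$$

whenever $A$ ends an $\eta$-greedy chain and is within $\eta$ of $z$.

Apply (3) to the midpoint of the longest side. By Assumption 2.1, there are $t_0,\kappa_0>0$ with $\Gamma(A)\ge\kappa_0w(A)$ for all $A\subset Q(t_0)$ of positive volume.

If the claim fails, then for each $j\geq2$ some $(1/j)$-greedy chain of length $d_j$ ends in a box within $1/j$ of $z$ that has $\Gamma<w/j$. For large $j$ that box has $w\ge t_0/2$. Pass to a subsequence along which $d_j$ is constant or tends to infinity. By a diagonal argument, we may assume that at each fixed depth the split variable and the choice of child stabilize and $\lambda$ converges.

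The limiting boxes contain $z$, and we show by induction that they form a greedy chain. If they do up to $A_k$, then $\Gamma(A_k)>0$ by Assumption 2.2. By continuity the limiting split attains $\Gamma(A_k)$, so its $\lambda$ lies in $(0,1)$.

If $d_j$ is constant, the last limiting box has $\Gamma=0$. Otherwise we obtain an infinite greedy chain with $w\ge t_0/2$. Both contradict Assumption 2.2.

**Step 2: aspect ratios are bounded.** For the chain in the lemma, (5) holds at every $A_k$, so each split has gain at least $\kappa w(A_k)/2$. By (4), it creates a side of length at least $c\,w(A_k)$, and $\lambda_k\in[c,1-c]$.

Each side of $A_k$ either has length one or was created at an earlier box, whose longest side was at least $w(A_k)$. Hence every side of $A_k$ is at least $c\,w(A_k)$. It follows that

$$w(A_k)^s\le C|A_k|\le C(1-c)^k.\tag{6}$$

**Step 3: departures from the midpoint are summable.** Comparing (3) at $\lambda_k$ and at $\frac12$ gives

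$$(1-\eta_k)\Gamma(A_k)\le2\sqrt{\lambda_k(1-\lambda_k)}\,\Gamma(A_k)+Cw(A_k)^{1+\alpha}.$$

Divide by $\Gamma(A_k)$, and use (5) and $1-2\sqrt{\lambda(1-\lambda)}\ge(2\lambda-1)^2/2$. This yields

$$|2\lambda_k-1|\le C\big(\sqrt{\eta_k}+w(A_k)^{\alpha/2}\big).$$

By (6), these bounds sum to at most a constant. Since $\lambda_k\in[c,1-c]$, we get $|\log(2^d|A_d|)|\le C\sum_k|2\lambda_k-1|\le C$. Step 2 converts this volume estimate into the bounds on the sides, and (5) then bounds $\Gamma(A_d)$. ∎

### A.2 Empirical Splits

Let $\Pi$ be the law of $X$. We use two published inequalities.

**(F1)** (Boucheron et al., 2005, Theorem 5.1.) Let a class of sets have shatter coefficient $\mathbb S$. With probability at least $1-2\delta$, every $B$ in the class satisfies

$$|N_B-N\Pi(B)|\le2\sqrt{\max(N_B,N\Pi(B))\,\log(4\mathbb S(2N)/\delta)}.$$

**(F2)** (van der Vaart and Wellner, 1996, Theorem 2.14.1, applied to the VC class of boxes.) For a function $\xi$ of one observation, put $D_B(\xi)=\sum_{i\le N}\big(\xi_i1_B(Z_i)-\mathbb E\,\xi1_B(Z)\big)$. For any box $Q$,

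$$\mathbb E\sup_{\text{boxes }B\subset Q}D_B(\xi)^2\le C_sN\,\mathbb E[\xi^21_Q(Z)].$$

Let $\mathcal B$ consist of the sets $\{Z\in A,\ X_j\in I\}$, where $A$ is a box, $I$ an interval and $j\le P$. For $B\in\mathcal B$, put $\mu_B=\mathbb E[f(Z)\mid B]$, or any value of $f$ if $\Pi(B)=0$. Put $e_B=|\sum_{i\in B}\epsilon_i|/\sqrt{N_B}$.

**Lemma A.3.** *With probability tending to one, for all $B\in\mathcal B$,*

$$\big|\sqrt{N_B}-\sqrt{N\Pi(B)}\big|\le C\sqrt L,\qquad\sqrt{N_B}\,|\hat\mu_B-\mu_B|\le C\sqrt L+e_B\quad(N_B\geq 1).\tag{7}$$

*On this event, every admissible split of a box $A$, along any of the $P$ variables, satisfies*

$$|\hat g-g|\le C(\sqrt L+e_l+e_r)/\sqrt{N_A}.\tag{8}$$

*Proof.* Apply (F1) with $\delta=1/N$ to the sets $B_t=B\cap\{f>t\}$, $t\in\mathbb R$. Their shatter coefficient at $2N$ is at most $P(2N+1)^{2s+3}$. This gives the first inequality.

The second is immediate if $N_B\le L$, because $f$ is bounded. Otherwise $N\Pi(B)\le CN_B$, and

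$$\sum_{i\in B}(f(Z_i)-\mu_B)=\int_{\min f}^{\max f}\big(N_{B_t}-N\Pi(B_t)\big)\,dt-(\mu_B-\min f)\big(N_B-N\Pi(B)\big),$$

which is $O(\sqrt{LN_B})$ by (F1).

For (8), first replace the two sample means in $\hat g$ by population means. This changes it by at most $N_A^{-1/2}\sum_{B\in\{l,r\}}\sqrt{N_B}\,|\hat\mu_B-\mu_B|$. Then replace $\sqrt{N_B/N_A}$ by $\sqrt{\Pi(B)/\Pi(A)}$ for each child. By (7), each such replacement costs at most $C\sqrt{L/N_A}$. ∎

**Lemma A.4.** *Under Assumptions 0 and 1, for each fixed $R\ge1$ there is a sequence $\delta_N\to0$ for which the following holds with probability tending to one. For every $k\le S$, every box $A\subset Q(Rh_k)$ with $|A|\ge2^{-k}/R$, and every admissible split of $A$,*

$$|\hat g-g|\le\delta_Nh_k\rho_k^{-1/2}.$$

*Proof.* Constants here may depend on $R$. Choose $a_N\to\infty$ so slowly that $a_NLn^{1/q}/\sqrt{mn}=o(h)$, and set $T_k=a_N(n\rho_k^{s+1})^{1/q}$.

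The expected number of observations in $Q(Rh_k)$ is at most $Cn\rho_k^s$. So the probability that, for some $k$, one of them has $|\epsilon_i|>T_k$ is at most $Ca_N^{-q}\sum_{k\le S}\rho_k^{-1}\to0$.

Fix $j$ and $k$, and condition on $(Z_i,X_{ij})_{i\le N}$. The variables $\epsilon_i1\{|\epsilon_i|\le T_k\}$ are independent, with variances at most $\sigma^2$ and means at most $\sigma^qT_k^{1-q}$ in absolute value. The sets of $\mathcal B$ that use variable $j$ select at most $(N+1)^{2s+2}$ subsets of the sample. Apply Bernstein's inequality, with a union bound over these subsets, over $j\leq P$ and over $k\le S\le\log_2N$. With probability tending to one,

$$\Big|\sum_{i\in B}\epsilon_i\Big|\le C\big(\sqrt{N_BL}+T_kL+N_BT_k^{1-q}\big)$$

for all $k$ and all $B\in\mathcal B$ on which $Z\in Q(Rh_k)$.

A child of an admissible split has $m\le N_B\le N_A$. Since $L=o(n)$, (7) gives $N_A\ge cn\rho_k^s$. Since $q\ge2$, we have $T_k^{1-q}\le n^{-1/2}$ and $T_k\le a_Nn^{1/q}\rho_k^{(s+1)/2}$. Substituting into (8),

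$$|\hat g-g|\le C\rho_k^{1/2}\Big(\sqrt{L/n}+a_NLn^{1/q}/\sqrt{mn}\Big)=o(h)\,\rho_k^{1/2}=o(1)\,h_k\rho_k^{-1/2}.\qquad∎$$

**Proposition A.5.** *Under Assumptions 0, 1 and 2, for each fixed $R$ the following holds with probability tending to one. Every CART node $A$ of depth $k\le S$ within distance $Rh$ of $z$ satisfies*

$$c_-h_k\le w_p(A)\le c_+h_k\quad(p\le s),\qquad cN2^{-k}\le N_A\le CN2^{-k}.$$

*If $k<S$, the node is split along a relevant variable. The constants do not depend on $R$.*

*Proof.* Work on the events of Lemmas A.3 and A.4, the latter with parameter $\max(1,c_++R,c_-^{-s})$. Put $\eta_k=2\delta_N\rho_k^{-1/2}/c_-$. For large $N$, we have $Rh\le\eta$ and $\sum_{k<S}\sqrt{\eta_k}\le C\sqrt{\delta_N}\le\eta$.

We prove by induction on $k<S$ that each such node is split along a relevant variable with $g\ge(1-\eta_k)\Gamma(A)$. The ancestors of $A$ are also within $Rh$ of $z$. So the induction hypothesis and Lemma A.2 give the bounds on the sides of $A$, and $\Gamma(A)\ge c_-h_k$.

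By (4), a split attaining $\Gamma(A)$ has children of volume at least $c2^{-k}$. By (7), each holds at least $cn\ge m$ observations, so this split is admissible. Apply Lemma A.4 to it and to the split that CART chooses. The chosen split has

$$g\ge\Gamma(A)-2\delta_Nh_k\rho_k^{-1/2}\ge(1-\eta_k)\Gamma(A)>0.$$

Its variable is therefore relevant, which completes the induction. Lemma A.2 now covers depth $S$ too, and the counts follow from (7). ∎

### A.3 Rates of Convergence

The logarithm $L$ was needed only to locate the splits. Once the nodes are known to lie in a deterministic cube of width $O(h)$, (F2) controls their means with no logarithmic loss.

**Proof of Theorem 4.1.** Take $R=2c_+^2/c_-$ and work on the event of Proposition A.5. No irrelevant variable is split on the path to $x$, so those entries vanish.

Fix $p\le s$. The leaf has $w_p\le c_+h<1$, so $p$ has been split. Let $A$, of depth $k$, be the last node on the path that is split along $p$. Its child on the path has the same $p$-side as the leaf, so $c_-h_{k+1}\le c_+h$. Consequently $A\subset Q(Rh)$, $w_p(A)\ge c_-h$, and both children of $A$ hold at least $cn$ observations.

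By (F2),

$$W:=\sup_{B\subset Q(Rh)}\big(|D_B(1)|+|D_B(Y)|+|D_B(\epsilon)|\big)=O_P(\sqrt n).\tag{9}$$

Every box $B$ satisfies

$$N_B(\hat\mu_B-\mu_B)=D_B(Y)-\mu_BD_B(1).\tag{10}$$

Both child means are therefore within $CW/n$ of their population values, however the children were selected. By (2),

$$|\gamma_A-\partial_pf(z)|\le Ch^\alpha+CW/(nh)=O_P\big(h^\alpha+h^{-1}n^{-1/2}\big).$$

There are $s$ such entries, and $h^{-1}n^{-1/2}=2^{\frac{s+2}{2s}S}N^{-1/2}$. ∎

**Proof of Corollary 4.2.** Let $S^*=\lfloor\frac s{s+4}\log_2N\rfloor$. For $S=S^*+O(1)$ we have $h\asymp N^{-1/(s+4)}$ and $n\asymp h^{-4}$. Assumption 0 reduces to $m=o(h^{-4})$ and $Lh^{1-4/q}=o(\sqrt m)$. Both choices in (a) satisfy this.

For (b), the top $S$ levels of the full tree form a CART tree of depth $S$. Fix an integer $M$ and apply Proposition A.5 with $S=S^*+M+1$. At depths $k\le S^*+M$ on the path,

$$N_Aw_p(A)^4\asymp N2^{-k(s+4)/s}\asymp2^{(S^*-k)(s+4)/s},$$

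with constants independent of $M$. For $M$ large enough, the truncation depth thus lies in $[S^*-M,S^*+M]$ with probability tending to one. Apply Theorem 4.1 at each of these $2M+1$ depths. ∎

**Proof of Theorem 4.3.** Choose an integer $M$ with $c_-2^{M/s}\ge4s\ell^2c_+$, and apply Proposition A.5 with $R=c_+2^{M/s}$. Then $J=\{1,\dots,s\}$. The node of depth $S-M$ on the path lies in $Q(Rh)$ and meets the condition defining $A^*$. Hence $A^*$ exists, lies in $Q(Rh)$, and has sides at least $c_-h$. It has at most $2^M$ leaves, each holding at least $cn$ observations.

Write $\|\cdot\|$ for the sup norm on $A^*$. Markov's inequality for polynomials of degree at most $\ell$ states that

$$\|\partial_p\Phi\|\le2\ell^2\|\Phi\|/w_p(A^*).$$

So $\Phi$ oscillates by at most $\|\Phi\|/2$ on each leaf. Considering a leaf where $|\Phi|$ is largest gives

$$\|\Phi\|\le2\max_B|\bar\Phi_B|.\tag{11}$$

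In particular, $\hat\Phi$ is unique.

Let $\Phi_0$ be the degree-$\ell$ Taylor polynomial of $f$ at $z$. The residual $\hat\mu_B-\bar\Phi_{0,B}$ equals $D_B(\epsilon)/N_B$ plus an average of $f-\Phi_0$. By (9), it is $O_P(n^{-1/2}+h^\beta)$ uniformly over the leaves.

The vector of leaf averages of $\hat\Phi-\Phi_0$ is an orthogonal projection of this residual vector, which has at most $2^M$ entries. So (11) gives $\|\hat\Phi-\Phi_0\|=O_P(n^{-1/2}+h^\beta)$. Now apply Markov's inequality $|\nu|$ times. ∎

**Remark A.6 (optimality).** Take uniform inputs and independent standard Gaussian noise. Let $\mathcal F$ contain the functions with $\partial_pf\ge\frac12$ for all $p\le s$ and Hölder norm at most $H$, where $H$ exceeds the norm of $f_0=\sum_{p\le s}z_p$.

On $\mathcal F$, midpoint splits give (5) for all boxes with $\kappa=\frac18$. The compactness step is then unnecessary, and all our bounds are uniform over $\mathcal F$.

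Conversely, let $h=N^{-1/(2\beta+s)}$, and let $\psi$ be smooth and compactly supported with $\partial^\nu\psi(0)\ne0$. For small fixed $t>0$, the function $f_1=f_0+th^\beta\psi((\cdot-z)/h)$ belongs to $\mathcal F$. The two sample laws have Kullback–Leibler divergence $O(Nh^{2\beta+s})=O(1)$, while the derivatives at $z$ differ by $ch^{\beta-|\nu|}$. Le Cam's two-point argument shows that no estimator has a better rate over $\mathcal F$.

### A.4 Blind Boxes and Integrated Consistency

**Proof of Proposition 4.4.** Suppose there is no blind box and the partial derivatives at $z$ are nonzero. Then $f$ is nonconstant on every box containing $z$ other than $\{z\}$, so each such box has $\Gamma>0$. In an infinite greedy chain, (4) shows that step $k$ reduces $\sum_pw_p$ by at least $c\,\Gamma(A_k)^2$. Hence $\Gamma(A_k)\to0$. By continuity the limiting box has $\Gamma=0$, so it is $\{z\}$. This verifies Assumption 2.

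Now suppose $\Gamma(A)=0$. Then $\mathbb E_A[(f-\mathbb E_Af)1\{U_p\le\lambda\}]=0$ for all $p$ and $\lambda$. So $\mathbb E_A[f\mid Z_p]$ is constant for each $p$.

(a) If $f=\sum_pf_p$, then $\operatorname{Var}_Af=\sum_p\operatorname{Cov}_A(f,f_p)=0$.

(b) The density $\pi_t$ of Lemma A.1 does not depend on $t$. Thus $f(t,v)-f(t',v)$ has mean zero over $v$ and has a constant sign, so it vanishes on $A$. This holds for every $p$.

(c) The inequality $\Gamma(A)^2\ge c\operatorname{Var}_Af$ extends to all boxes by continuity.

(d) Suppose $w_p(A)>0$. Then $\operatorname{Cov}_A(f,Z_p^j)=0$ for $j=1,\dots,2s+1$. The covariance matrix of these powers is invertible. With the other coefficients fixed, these equations express $(a_{pj})_j\in\mathbb R^{2s+1}$ as a function of $(l,u)\in\mathbb R^{2s}$. This function is locally Lipschitz, because $\pi$ and $f_0$ are Lipschitz. Its image therefore has measure zero. The set of $a$ admitting such a box is σ-compact, so Fubini's theorem shows that it is null. Taking the union over $p$, for almost every $a$ only single points have $\Gamma=0$. ∎

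The next lemma says that near almost every point, a box on which $f$ varies little is also one on which $\nabla f$ varies little, whatever its shape.

**Lemma A.7.** *Let $f\in C^1$ and $\Omega(z,t)=\sup\{\omega(A):z\in A,\ \operatorname{osc}_Af\le t\}$. For almost every $z$, $\Omega(z,t)\to0$ as $t\to0$.*

*Proof.* By compactness, it suffices to show that for almost every $z$, $\nabla f$ is constant on each box containing $z$ on which $f$ is constant.

For $I\subset\{1,\dots,s\}$ and rational $v,v'\in[0,1]^{I^c}$, consider the function $z_I\mapsto f(z_I,v)-f(z_I,v')$. The gradient of a $C^1$ function vanishes at almost every point of its zero set. Discard the countably many null sets of $z$ on which this fails.

Let $f$ be constant on $A\ni z$, and let $I$ index the sides of length zero, so that $A=\{z_I\}\times A'$. For $p\notin I$ we have $\partial_pf=0$ on $A$. For $p\in I$ we have $\partial_pf(z_I,v)=\partial_pf(z_I,v')$ for all rational $v,v'\in A'$, and hence for all $v,v'\in A'$. ∎

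**Proof of Theorem 4.5.** **Step 1: sampling error.** Define $W$ as in (9), but over the whole cube. Then $W=O_P(\sqrt N)$. Since $N^{3/4}=o(m)$, we may work on an event of probability tending to one on which $W/m=o(m/N)$.

If $N_B\ge m$, then $N\Pi(B)/N_B=1+o(m/N)$, and (10) gives $\hat\mu_B-\mu_B=o(m/N)$. Moreover, every side of $B$ is at least $|B|\ge cm/N$. Thus, uniformly over nodes $A$, admissible splits and points $a\in A$,

$$\hat g-g=o\big(\min_jw_j(A)\big),\qquad\gamma_A=\partial_pf(a)+O(\omega(A))+o(1),\tag{12}$$

where $p$ is the split variable of $A$. In particular, $\check\nabla f$ is uniformly bounded. It therefore suffices to prove convergence in Lebesgue measure.

**Step 2: the oscillation of $f$ becomes small.** Fix $\varepsilon>0$, and call a path *large* if its leaf has volume at least $\varepsilon2^{-S}$. Since $m=o(n)$, any split of a node on a large path with $\lambda$ bounded away from $0$ and $1$ is admissible for large $N$. So large paths reach depth $S$.

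Fix $t>0$. There are no blind boxes, so by compactness $\Gamma\ge\kappa_t>0$ on all boxes with $\operatorname{osc}f\ge t$. At such a node on a large path, the best population split is admissible by (4). By (12), CART's split has population gain at least $\kappa_t/2$. By (4) again, it reduces $\sum_pw_p$ by at least $c\kappa_t^2$.

This can happen only a bounded number of times. Hence there is a depth $K(t)$, independent of $N$, from which on all nodes of large paths have $\operatorname{osc}f\le t$ once $N$ is large. Since $t$ is arbitrary and $S\to\infty$, their nodes of depth $S-1$ have $\operatorname{osc}f=o(1)$ uniformly.

**Step 3: the gradient error.** By Lemma A.7, choose $t$ such that $\Omega(z,t)\le\varepsilon$ outside a set of measure at most $\varepsilon$, and put $K=K(t)$. Discard that set, the points whose path is not large, and the points whose node $A_K$ of depth $K$ has volume below $\varepsilon2^{-K}$. The discarded measure is at most $3\varepsilon$.

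Let $z$ be a remaining point and $A$ its node of depth $S-1$. Its nodes of depth at least $K$ have $\omega\le\varepsilon$. Fix $p$. The midpoint split of $A$ along $p$ is admissible, so (3) and (12) give

$$b_p\ge2|\partial_pf(z)|-C\varepsilon-o(1).\tag{13}$$

If $p$ is split on the path at some depth at least $K$, then (12) bounds the error of the unclipped entry by $C\varepsilon+o(1)$. By (13), a bound of the same form holds after clipping.

Otherwise $w_p(A)=w_p(A_K)\ge\varepsilon2^{-K}$, while $\hat g_A\le\operatorname{osc}_Af+o(1)=o(1)$. So $b_p=o(1)$. The clipped entry is then $o(1)$, and (13) gives $|\partial_pf(z)|\le C\varepsilon+o(1)$.

In both cases $C$ does not depend on $\varepsilon$, which proves convergence in measure. ∎

### A.5 The Examples

**Proof of Proposition 5.1.** (a) Regard the model as having $s=3$, regression function $x_1+x_2+x_3$, and noise $\epsilon+(X_4-\frac12)(X_5-\frac12)$. This noise has mean zero given $(X_1,X_2,X_3,X_j)$ for each single $j$. So Assumption 1 holds for every $q$, and Assumption 2 holds by Proposition 4.4(a).

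Here $h\ge N^{-5/27}$ and $n\ge N^{4/9}$, so Assumption 0 holds for $q>12$. By Proposition A.5, with probability tending to one neither $x_4$ nor $x_5$ is split on the path.

For (b) and (c), there is no noise, so $e_B=0$. By Lemma A.3, the errors in gains and means are at most $N^{-1/2+o(1)}$ on all boxes of volume at least $3^{-S}=N^{-o(1)}$.

(b) On $[0,w]$ we have $\mu_r-\mu_l=w^2(1+\lambda)/3$, so

$$g=\tfrac13w^2(1+\lambda)\sqrt{\lambda(1-\lambda)}.$$

The unique maximizer solves $4\lambda^2-\lambda-1=0$ and is $\lambda_*$. By induction, all nodes on the path have volume at least $3^{-S}$ and all splits have $\lambda=\lambda_*+o(1)$, uniformly. The last internal node has $w=(\lambda_*+o(1))^{S-1}$ and $\gamma_A=\frac23w(1+\lambda_*+o(1))$.

(c) On $A=[l,u]\times[0,1]$ with $l\le\frac12\le u$ and $w=u-l$,

$$g(A,1,\lambda)=\tfrac34w\sqrt{\lambda(1-\lambda)},\qquad g(A,2,\lambda)\le\tfrac14w\sqrt{\lambda(1-\lambda)}.$$

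By the same induction, every split on the path is along $x_1$ with $\lambda=\frac12+o(1)$. Each has $\gamma_A=\frac32+o(1)$, and the second entry remains zero. ∎
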